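# The Critical Lookahead of Perceptual Filters: Tracking Unstable and Chaotic Signals with Perfect Perceptual Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman filter keeps a bounded error on every detectable linear system, however unstable. We ask whether this remains possible under perfect perceptual quality, that is, when the estimated trajectory must have exactly the law of the signal. For a causal filter, it is possible if and only if the powers of the dynamics matrix are bounded. This already excludes the constant-velocity model of a moving car. However, a finite lookahead always restores tracking. The critical lookahead is found by comparing the Kalman error covariance with the process noise accumulated over $L$ steps. Apart from borderline cases involving eigenvalues on the unit circle, the same comparison gives the optimal growth order of the error for every $L$.

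We then establish a sharp threshold for nonlinear signals. For a smooth expanding map with small process noise $\epsilon$ and measurement noise $\sigma=\epsilon^\alpha$, $0<\alpha<1$, the critical lookahead is $\log(\sigma/\epsilon)/\lambda$, where $\lambda$ is the *smallest* Lyapunov exponent. Below it, every perceptual filter has an error of order one, although the measurements are almost noiseless. Above it, a perceptual filter has vanishing error for a time polynomial in $1/\epsilon$.

## 1 Introduction

Online estimators are often applied to signals that drift, oscillate or diverge. The first thing one asks of such an estimator is that it should not lose the signal. If its output is to be displayed, one may also ask that it look like a real trajectory. The second requirement is called *perfect perceptual quality*. In static estimation it costs at most a factor of two in mean squared error (MSE) [2].

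Freirich, Michaeli and Meir [4] introduced this requirement into Kalman filtering. They observed that a filter constrained in this way is committed by its earlier outputs: having displayed a car at one speed, it cannot abruptly display it at another. They also constructed linear filters for finite-horizon costs. Their analysis leaves open whether these commitments merely increase the error or eventually separate the estimate from the signal. We therefore ask:

> *When can a filter with perfect perceptual quality keep track of its signal, and if it cannot, how long must it wait before producing each output?*

The answer rests on the following observation. In a direction where the dynamics expand, a realistic output predicts its own distant future. If the output stays close to the signal, it must predict the signal's future as accurately as the true state does. Noisy measurements support such a prediction only if they extend far enough ahead.

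For linear Gaussian signals, we turn this observation into a matrix inequality and construct a matching recursive filter (Theorem 1). A consequence is that the Perceptual Kalman Filter of [4] can diverge where another causal perceptual filter has bounded error. For nonlinear expanding maps in any dimension, we find the critical lookahead to leading order (Theorem 2). Both lower bounds apply to arbitrary nonlinear, randomized filters.

**Related work.** The problem formulation and the notion of unutilized information come from [4]. Salehkalaibar et al. [13] found that matching the joint law of video frames can make compression errors permanent, and Stavrou and He [15] study sequential compression under a conditional perception criterion. Gaussian adapted transport [1, 7] gives finite-horizon formulas for bicausal couplings, which form a smaller class than the one considered here. Data-rate theorems [12] describe the information rate needed to stabilize an unstable system, and involve the sum of its expansion rates. None of these works gives a tracking criterion or a lookahead threshold under a constraint on the output law.

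We use three known ideas. Prescribing posterior covariances through matrix inequalities follows Sayin, Akyol and Başar [14], and is related to Greenshtein's comparison of sequential experiments [6]. Denoising a chaotic orbit by backward iteration is a shadowing technique [8]; see also [11]. Stepwise maximal coupling is standard in adapted transport [3]. We prove the versions that we need.

## 2 Preliminaries: Kalman and perceptual Kalman filters

Consider a state $x_k\in\mathbb R^d$ and measurements $y_k$ given by

$$x_k=Ax_{k-1}+q_k,\qquad y_k=C_kx_k+r_k,\qquad k\ge0,\quad x_{-1}=0. \tag{1}$$

The noises are independent, centered and Gaussian, with covariances $Q_k,R_k\succ0$, and $Q_k=Q$ for $k\ge1$. We write $X_0^k=(x_0,\dots,x_k)$, and similarly for other sequences.

The Kalman state $\hat x_k^*=\mathbb E[x_k\mid Y_0^k]$ and its error covariance $P_k\succ0$ satisfy

$$\hat x_k^*=A\hat x_{k-1}^*+K_k\mathcal I_k,\qquad P_k=AP_{k-1}A^\top+Q_k-M_k. \tag{2}$$

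Here $\mathcal I_k$ are the independent innovations and $M_k=\operatorname{Cov}(K_k\mathcal I_k)$. We assume only that $\sup_k\|P_k\|<\infty$. This holds, for instance, for every time-invariant detectable system.

A sequence has the law of the signal exactly when

$$\hat x_k=A\hat x_{k-1}+J_k,\qquad \hat x_{-1}=0, \tag{3}$$

with independent $J_k\sim\mathcal N(0,Q_k)$. The Perceptual Kalman Filter (PKF) of [4] takes $J_k=\Pi_kK_k\mathcal I_k+w_k$, with a gain $\Pi_k$ and fresh Gaussian noise $w_k$. It discards the *unutilized information*, namely the part of the Kalman state not explained by earlier outputs.

## 3 Problem formulation

For an integer $L\ge0$, a *perceptual $L$-filter* is a sequence of estimates satisfying

$$\text{Lookahead }L:\qquad \hat x_k=g_k(Y_0^{k+L},\omega), \tag{4}$$

$$\text{Perfect perceptual quality}:\qquad p_{\hat X_0^T}=p_{X_0^T}\quad\text{for every }T. \tag{5}$$

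The functions $g_k$ are measurable, and $\omega$ is an independent random seed. The setting of [4] is $L=0$. We study the behavior of $\mathrm{MSE}_k=\mathbb E\|x_k-\hat x_k\|^2$ over time.

**Example 1.** Let $d=1$, $A=2$ and $C_k=Q_k=R_k=1$. The Kalman error is always below one. If a perceptual filter has bounded error, then $2^{-k}\hat x_k$ and $2^{-k}x_k$ have the same limit. By (5), $\hat x_k$ predicts this limit exactly as well as $x_k$ does. No function of $Y_0^k$ can do so. A function of $Y_0^{k+1}$ might, because $y_{k+1}$ also carries information on $q_{k+1}$. Theorem 1 below shows that the best error has order $4^k$ for $L=0$ and is bounded for $L=1$.

## 4 Tracking with perfect perceptual quality

### 4.1 Linear signals

By the Jordan decomposition, $\|A^ku\|$ is either bounded or has exact order $k^j\varrho^k$ for some $j\ge0$ and $\varrho\ge1$. Let $\gamma_0\equiv1$, and let $\gamma_1,\dots,\gamma_s$ be the unbounded orders that occur, from slowest to fastest. Define the invariant subspaces

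$$V_i=\{u:\|A^ku\|=O(\gamma_i(k))\},\qquad V_0\subset\dots\subset V_s=\mathbb R^d .$$

The covariance of the noise accumulated over $L$ steps is

$$W_L=\sum_{j=0}^{L-1}A^jQ(A^j)^\top .$$

The condition that governs tracking is

$$v^\top P_kv\le v^\top W_Lv\qquad\text{for all }v\perp V_i\text{ and all }k\ge L. \tag{6}$$

It asks that, on $V_i^\perp$, the Kalman filter be at least as accurate as an observer who knew the exact state $L$ steps ago. We say that (6) holds *with a margin* if, in addition, $v^\top(W_L-P_k)v\ge\delta\|v\|^2$ on $V_i^\perp$ for some $\delta>0$ and all large $k$. The following is proved in Apps. A and B.

**Theorem 1.** *Fix $L\ge0$ and $0\le i\le s$.*

*(a) If (6) fails, every perceptual $L$-filter satisfies $\liminf_k \mathrm{MSE}_k/\gamma_{i+1}(k)^2>0$.*

*(b) If (6) holds with a margin, some recursive linear perceptual $L$-filter satisfies $\mathrm{MSE}_k=O(\gamma_i(k)^2)$. No margin is needed if $\gamma_i$ grows exponentially, or if $A$ has no eigenvalue of modulus one.*

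Subject to the margin, the optimal growth order is therefore $\gamma_i^2$, where $i$ is the least index satisfying (6). Section 5 shows that the margin cannot always be dropped. Since $W_L$ diverges on $V_0^\perp$, a finite lookahead always gives bounded error.

The obstruction in (a) is not just a start-up effect. The proof treats each time separately, so if (6) fails at infinitely many times, extra lookahead for finitely many outputs does not help.

**Corollary 1.** *For $L=0$, the optimal growth order is $1+\|A^k\|^2$. In particular, bounded error is attainable if and only if $\sup_k\|A^k\|<\infty$.*

Indeed, $W_0=0$ and $P_k\succ0$, so (6) holds only for $i=s$, where it is vacuous.

### 4.2 A recursive tracking filter

Appendix B reduces part (b) to the case where $i=0$ and no eigenvalue of $A$ lies inside the unit circle. In that case the filter releases the information in the Kalman state at a prescribed pace.

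Put $\tilde Q_k=A^LQ_k(A^L)^\top$. A *schedule* is a sequence of matrices $Z_k$ with

$$P_{k+L}\preceq Z_k\preceq Z_k^-,\qquad Z_0^-=W_L+\tilde Q_0,\quad Z_k^-=AZ_{k-1}A^\top+Q\ \ (k\ge1). \tag{7}$$

The matrix $Z_k$ is the uncertainty about $x_{k+L}$ that remains after the $k$-th release. Write $N_k=Z_k^--Z_k$ and $G_k=Z_k^--P_{k+L}$, and let $\dagger$ denote the pseudoinverse.

> **Algorithm 1: Perceptual tracking with lookahead $L$**
>
> **Input:** the schedule constructed in App. B. **Initialize:** $z_{-1}=\hat x_{-1}=0$.
>
> For $k=0,1,\dots$:
>
> 1. **Sample** $w_k\sim\mathcal N(0,N_k-N_kG_k^\dagger N_k)$.
> 2. **Release** $\xi_k=N_kG_k^\dagger(\hat x^*_{k+L}-Az_{k-1})+w_k$, and set $z_k=Az_{k-1}+\xi_k$.
> 3. **Convert.** If $N_k=\tilde Q_k$, set $J_k=A^{-L}\xi_k$. Otherwise, draw $J_k$ from $\mathcal N(0,Q_k)$ conditioned on the affine subspace $\{J:A^LJ-\xi_k\in V_0\}$.
> 4. **Output** $\hat x_k=A\hat x_{k-1}+J_k$.

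When all eigenvalues lie outside the unit circle, the schedule is simply $Z_k=W_L$, and the filter is in closed form.

### 4.3 Chaotic signals

A bounded nonlinear signal might seem easier to track, since a filter that loses it can try to rejoin it later. We show that a threshold exists here too.

Let $f$ be a $C^2$ map of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $\|Df(x)^{-1}\|\le\kappa<1$ everywhere. Let $x_0$ be uniform, and let

$$x_k=f(x_{k-1})+\epsilon q_k,\qquad y_k=x_k+\sigma r_k\pmod 1,$$

with independent standard Gaussian noises. We take $\sigma=\epsilon^\alpha$ for a fixed $0<\alpha<1$, and measure errors in the torus distance.

The map $f$ has a unique absolutely continuous invariant probability measure $\mu$. It is ergodic, and its density is bounded away from $0$ and $\infty$ [10]. The smallest Lyapunov exponent is

$$\lambda=-\lim_{m\to\infty}\frac1m\int\log\|(Df^m)^{-1}\|\,d\mu\ \ge\ \log(1/\kappa).$$

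**Theorem 2.** *Fix $\beta\ge0$ and let $L=\lfloor\beta\log(\sigma/\epsilon)/\lambda\rfloor$. There are $c,K>0$, depending only on $f,\alpha,\beta$, such that the following hold for all small $\epsilon$.*

*(a) If $\beta<1$, then every perceptual $L$-filter satisfies, with $n=\lceil K\log(1/\epsilon)\rceil$,*

$$\frac1{n+1}\sum_{k=t}^{t+n}\mathrm{MSE}_k\ge c\qquad\text{for every }t\ge0 .$$

*(b) If $\beta>1$, then some perceptual $L$-filter satisfies, with probability at least $1-\epsilon^c$,*

$$\|x_k-\hat x_k\|\le K\epsilon\log(1/\epsilon)\qquad\text{for all }k\le\epsilon^{-c}.$$

The proof is in Apps. C–E. We do not prove (b) on an infinite horizon, which would require recovering from rare failures.

For comparison, sampling each $\hat x_k$ from $p_{x_k|y_k}$ gives the correct law at each single time, with MSE at most $4d\sigma^2\to0$. The constant error in (a) is thus entirely a cost of temporal consistency. The threshold is set by the slowest expansion because the filter must wait until process noise has grown to the size of the measurement noise in every direction.

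## 5 Analytical demonstrations

**Harmonic oscillator.** Suppose that $A$ is similar to an orthogonal matrix and that $y_k$ has fewer than $d$ coordinates. Corollary 1 gives a causal perceptual filter with bounded error. For the PKF, however,

$$\hat x_k^*-\hat x_k=\sum_{t\le k}A^{k-t}(K_t\mathcal I_t-J_t)$$

is a sum of independent terms. Since $K_t\mathcal I_t$ lies in a proper subspace, $\mathbb E\|K_t\mathcal I_t-J_t\|^2\ge\lambda_{\min}(Q_t)$. Hence the PKF error grows at least linearly, for every choice of gains. Unutilized information is necessary for stability in this example.

**Unstable scalar signal.** Let $d=1$ and $|A|>1$, with the Kalman filter in steady state. By (2), $M=Q+(A^2-1)P$. Bounded error is therefore attainable exactly when

$$L\ge\frac{\log(M/Q)}{2\log|A|}.$$

For smaller $L$, the optimal order is $A^{2k}$, the same as for a filter that ignores the measurements.

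**Moving car.** Let $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ act on position and velocity. Take time-invariant scalar measurements and a Kalman filter in steady state. Then $V_0$ is the position axis and $\gamma_1(k)=k$. Bounded error is attainable if $L>P_{22}/Q_{22}$, and the optimal order is $k^2$ if $L<P_{22}/Q_{22}$.

At equality, bounded error is impossible. By identity (8) below, it would make $\hat x_{k,2}$ an optimal estimate of $x_{k+L,2}$, so $\hat x_{k,2}=\hat x^*_{k+L,2}$. Writing $(K^{(1)},K^{(2)})$ for the Kalman gain, this gives $J_{k,2}=K^{(2)}\mathcal I_{k+L}$ for $k\ge1$. The position difference $\hat x_{k,1}-\hat x^*_{k+L,1}$ would then be a random walk with the nondegenerate increments $J_{k,1}-(K^{(1)}/K^{(2)})J_{k,2}$.

---

# Supplementary Material

Appendices A and B prove the two parts of Theorem 1. Appendix C collects estimates for noisy expanding maps, which Appendices D and E use to prove Theorem 2.

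## A. A lower bound for linear signals (proof of Thm. 1(a))

Condition (6) can fail only if $i<s$. Suppose that $\mathrm{MSE}_T/\gamma_{i+1}(T)^2\to0$ along a subsequence. We show that (6) holds.

Fix $k\ge0$, and set $e=x_{k+L}-A^L\hat x_k$ and $\Phi=\mathbb E[e\hat x_k^\top]$. By (4), $\hat x_k$ is independent of $q_t$ for $t>k+L$. By (3), it is independent of $J_t$ for $t>k$. Hence, for $T\ge k+L$,

$$\mathbb E[(x_T-\hat x_T)\hat x_k^\top]=A^{T-k-L}\Phi .$$

By Cauchy–Schwarz, the left side is $o(\gamma_{i+1}(T))$ along the subsequence. Every vector outside $V_i$ has an orbit of order at least $\gamma_{i+1}$, so all columns of $\Phi$ lie in $V_i$.

For $v\perp V_i$, it follows that the two terms in $v^\top x_{k+L}=v^\top e+v^\top A^L\hat x_k$ are uncorrelated. Since $\hat x_k$ has the law of $x_k$,

$$\mathbb E(v^\top e)^2=\operatorname{Var}(v^\top x_{k+L})-\operatorname{Var}(v^\top A^Lx_k)=v^\top W_Lv. \tag{8}$$

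But $A^L\hat x_k$ is an estimate of $x_{k+L}$ based on $Y_0^{k+L}$ and $\omega$. The left side of (8) is therefore at least $v^\top P_{k+L}v$. ∎

## B. Construction of the tracking filter (proof of Thm. 1(b))

### B.1 Reduction

Define an invariant subspace $V'$ as follows.

- If $i=0$, let $V'$ be the stable subspace of $A$.
- If $\gamma_i(k)=k^j$ with $j\ge1$, let $V'=V_{i-1}$. In this case $\gamma_{i-1}(k)=k^{j-1}$.
- If $\gamma_i$ grows exponentially, let $V'=V_i$.

In every case, $\sum_{t\le k}\|A^t|_{V'}\|=O(\gamma_i(k))$.

It suffices to construct a perceptual filter with bounded error for the projection of the signal to $\mathbb R^d/V'$. Given one, draw each $J_k$ from $\mathcal N(0,Q_k)$ conditioned on its projection being the increment of that filter. The result satisfies (3).

Split its error as $e_k'+e_k''$, with $e_k'\in V'$ and $e_k''\perp V'$. Then $e_k''$ is bounded in mean square, and so is

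$$e_k'-Ae_{k-1}'=Ae_{k-1}''-e_k''+q_k-J_k\in V'.$$

Minkowski's inequality gives $\mathrm{MSE}_k=O(\gamma_i(k)^2)$.

We now work in the quotient and keep the same notation. The relations (2) hold for the projected quantities. All eigenvalues of $A$ now have modulus at least one. The subspace of bounded orbits is $V=V_i/V'$, and $A|_V$ is similar to an orthogonal matrix. In the cases where no margin is assumed, $V=\{0\}$.

### B.2 Realizing a schedule

**Lemma 1.** *For any schedule, the vectors $\xi_k$ in Algorithm 1 are independent, $\xi_k\sim\mathcal N(0,N_k)$, and $\operatorname{Cov}(x_{k+L}-z_k)=Z_k$.*

*Proof.* All variables are centered and jointly Gaussian. We show by induction that $\Upsilon_k=\hat x^*_{k+L}-z_k$ is independent of $\xi_0,\dots,\xi_k$ and has covariance $Z_k-P_{k+L}$.

Put $h_k=\hat x^*_{k+L}-Az_{k-1}$. Then $h_0=\hat x_L^*$ has covariance $G_0$. For $k\ge1$, we have $h_k=A\Upsilon_{k-1}+K_{k+L}\mathcal I_{k+L}$. This is independent of the earlier $\xi_t$ and has covariance $G_k$, by (2).

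Since $0\preceq N_k\preceq G_k$, we have $N_kG_k^\dagger G_k=N_k$ and $N_kG_k^\dagger N_k\preceq N_k$. Thus $w_k$ is well defined, and

$$\operatorname{Cov}(\xi_k)=\operatorname{Cov}(\xi_k,h_k)=N_k .$$

Consequently $\Upsilon_k=h_k-\xi_k$ is independent of $\xi_k$ and has covariance $G_k-N_k=Z_k-P_{k+L}$. Both vectors are independent of the earlier $\xi_t$, which completes the induction. Adding the independent Kalman error gives the last assertion. ∎

### B.3 Choosing the schedule

Let the rows of $\pi$ be an orthonormal basis of $V^\perp$, and write $\bar B=\pi B\pi^\top$. Call a matrix $Z$ *matched* if $\bar Z=\bar W_L$. Invariance of $V$ gives $\pi A=\bar A\pi$. Also $AW_LA^\top+Q-W_L=\tilde Q$, where $\tilde Q=\tilde Q_1$. Hence, if $k=0$ or $Z_{k-1}$ is matched,

$$\bar Z_k^--\bar W_L=\pi\tilde Q_k\pi^\top\succ0. \tag{9}$$

We construct a bounded, matched schedule with $N_k=\tilde Q$ for all large $k$. If $V=\{0\}$, take $Z_k=W_L$. Otherwise, proceed in three steps.

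*Step 1: a matched schedule can always be continued.* Suppose that $k=0$, or that $Z_{k-1}\succeq P_{k+L-1}$ is matched. Then $G_k\succeq0$. By (6) and (9),

$$0\prec\bar Z_k^--\bar W_L\preceq(1-\delta_k)\bar G_k$$

for some $\delta_k\ge0$. The margin allows $\delta_k>0$ for all large $k$. Define

$$Z_k=Z_k^--G_k\pi^\top\bar G_k^{-1}(\bar Z_k^--\bar W_L)\bar G_k^{-1}\pi G_k .$$

If $V^\perp=\{0\}$, this means $Z_k=Z_k^-$, and we take $\delta_k=1$. The matrix $Z_k$ is matched, and $Z_k\preceq Z_k^-$. Since $G_k\pi^\top\bar G_k^{-1}\pi G_k\preceq G_k$,

$$Z_k-P_{k+L}\succeq\delta_kG_k=\delta_k\left[A(Z_{k-1}-P_{k+L-1})A^\top+M_{k+L}\right], \tag{10}$$

where the equality applies for $k\ge1$. Thus (7) holds.

*Step 2: eventually $Z_k\succ P_{k+L}$.* For $v\ne0$, the sequence $(A^\top)^jv$ does not tend to zero, so $v^\top W_mv\uparrow\infty$. By compactness, $\lambda_{\min}(W_m)\to\infty$. Fix $m$ such that $W_m\succ P_k$ for all $k$.

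For large $k$, iterating (10) $m$ times shows that $Z_k-P_{k+L}$ dominates a positive multiple of

$$\sum_{j<m}A^jM_{k+L-j}(A^j)^\top=A^mP_{k+L-m}(A^m)^\top+W_m-P_{k+L}\succ0 .$$

The equality follows by telescoping (2).

*Step 3: passage to a constant schedule.* Choose $\Omega\succeq0$ with image $V$ and $A\Omega A^\top=\Omega$. Put $Z^\infty=W_L+\Omega$. This matrix is matched, and

$$AZ^\infty A^\top+Q-Z^\infty=\tilde Q .$$

After multiplying $\Omega$ by a large constant, we have $Z^\infty\succeq P_{k+L}$ for all large $k$. This follows from a Schur complement, using the margin and the boundedness of $P_k$.

Fix $k_1$ such that this inequality and Step 2 hold for $k\ge k_1$. For a small $\theta>0$, the matrix

$$Z'_{k_1}=\frac{Z_{k_1}-\theta Z^\infty}{1-\theta}$$

is matched and dominates $P_{k_1+L}$. Continue it by Step 1 to obtain $Z_k'$ for $k>k_1$, with corresponding matrices $N_k'\succeq0$.

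Choose $\eta>0$ with $\eta AZ^\infty A^\top\preceq\tilde Q$. For $k\ge k_1$, redefine

$$Z_k=(1-\theta_k)Z_k'+\theta_kZ^\infty,\qquad \theta_k=\min\{1,\theta(1+\eta)^{k-k_1}\}.$$

This leaves $Z_{k_1}$ unchanged. Each $Z_k$ is matched and dominates $P_{k+L}$. For $k>k_1$,

$$N_k=(1-\theta_k)N_k'+\theta_k\tilde Q+(\theta_k-\theta_{k-1})A(Z_{k-1}'-Z^\infty)A^\top\succeq0,$$

because $0\le\theta_k-\theta_{k-1}\le\eta\theta_k$. After finitely many steps, $Z_k=Z^\infty$ and $N_k=\tilde Q$, as required.

### B.4 The output

By (9), $\pi\xi_k$ has covariance $\pi\tilde Q_k\pi^\top$. The conversion step of Algorithm 1 therefore produces independent $J_k\sim\mathcal N(0,Q_k)$, and the output is a perceptual $L$-filter.

The vectors $\xi_t-A^LJ_t$ lie in $V$ and vanish for all large $t$. Hence

$$z_k-A^L\hat x_k=\sum_{t\le k}A^{k-t}(\xi_t-A^LJ_t)$$

is bounded in mean square. So are $x_{k+L}-z_k$ and $x_{k+L}-A^Lx_k$, whose covariances are $Z_k$ and $W_L$. Since $A$ is invertible, $x_k-\hat x_k$ is bounded in mean square. ∎

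## C. Noisy expanding maps

From here on, $a=\log(1/\epsilon)$. Constants $C,c>0$ and all asymptotic estimates are uniform in time, and $\epsilon$ is sufficiently small. A standard Gaussian vector has norm greater than $a$ with probability smaller than any power of $\epsilon$.

We use two published facts.

- **Lyapunov exponent** [5]. For almost every $\xi$, $\frac1j\log\|Df^j(\xi)^{-1}\|\to-\lambda$.
- **Large deviations** [9, 16]. For a $C^2$ expanding map $g$ with absolutely continuous invariant measure $\mu$, a continuous $\psi$ and $\delta>0$, the set where $\frac1N\sum_{l<N}\psi\circ g^l>\int\psi\,d\mu+\delta$ has measure at most $Ce^{-cN}$.

**Backward paths.** Lift $f$ to a diffeomorphism $F$ of $\mathbb R^d$. Its inverse is $\kappa$-Lipschitz. For an invertible integer matrix $B$, we have $F(x+m)=F(x)+Bm$ for all $m\in\mathbb Z^d$.

Given an endpoint $z$ and noise $u=(u_1,\dots,u_n)$, define $b_n=z$ and $b_{j-1}=F^{-1}(b_j-u_j)$. Then

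$$\|b_j(z,u)-b_j(z',u')\|\le\kappa^{n-j}\|z-z'\|+\sum_{l>j}\kappa^{l-j}\|u_l-u_l'\|. \tag{11}$$

For a sequence of points $w$, put

$$\Lambda_{i,j}(w)=Df(w_i)^{-1}\cdots Df(w_{j-1})^{-1}.$$

Thus $D_zb_j=\Lambda_{j,n}(b)$. Let $\mathcal J(z,u)=|\det D_zb_0(z,u)|$. Since $\log|\det Df|$ is Lipschitz, summing (11) gives

$$|\log\mathcal J(z,u)-\log\mathcal J(z',u')|\le C\Big(\|z-z'\|+\sum_l\|u_l-u_l'\|\Big). \tag{12}$$

The map $b_0(\cdot,u)$ is a diffeomorphism from $\mathbb R^d/B^n\mathbb Z^d$ to $\mathbb T^d$. On a window $[t,t+n]$, the signal is $x_{t+j}=b_j(z,u)$, where $u_l=\epsilon q_{t+l}$. Given $u$, the lifted endpoint $z$ has density

$$p_{x_t}(b_0(z,u))\,\mathcal J(z,u). \tag{13}$$

Take $t=0$, sum over lifts and average over $u$. By (12), $\log p_{x_n}$ is $C$-Lipschitz for every $n$. Hence all these densities are uniformly bounded, and (13) has a uniformly Lipschitz logarithm for every $t$.

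**Noise replacement.** Keep the endpoint $z$ and use another noise $u'$, independent of the signal, to define $x'_{t+j}=b_j(z,u')$. By (11)–(13), given $u$ and $u'$, the density of $x_t'$ is within a factor

$$\exp\Big(C\sum_l\|u_l-u_l'\|\Big) \tag{14}$$

of $p_{x_t}$.

**Lifting approximate paths.** Suppose that torus points $w_k$ are within a sufficiently small constant of the signal, and that $\|q_k\|\le a$. Lift the first point arbitrarily, and lift each later one to the point nearest $F(w_{k-1})$. By induction, the lifted points are at the same distances from one lift of the signal.

**Lemma 2.** *Fix $K>0$ and $0<\eta<1/3$, and let $n=\lceil Ka\rceil$. There are $\rho,c_0>0$ such that, for every $t$, the following holds with probability at least $1-\epsilon^{c_0}$: every $w$ with $\max_l\|w_l-x_{t+l}\|\le\rho$ satisfies*

$$\|\Lambda_{i,j}(w)\|\le e^{-\lambda(j-i)+\eta a},\qquad 0\le i\le j\le n. \tag{15}$$

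*Whenever this holds, any two such sequences satisfy*

$$\|\Lambda_{0,j}(w)-\Lambda_{0,j}(w')\|\le Cn\,e^{-\lambda j+2\eta a}\max_l\|w_l-w_l'\|. \tag{16}$$

*Moreover, with probability $1-o(1)$,*

$$\|\Lambda_{0,j}(x_t,x_{t+1},\dots)\|\ge e^{-\lambda j-\eta a},\qquad 0\le j\le n. \tag{17}$$

*Proof.* Restrict to the event that all $\|q_{t+l}\|\le a$ in the window, and replace the noise by zero. This gives a true orbit $f^l(\xi)$ within $C\epsilon a$ of the signal. By (14), $\xi$ has a bounded density.

Put $\eta'=\eta/(4K)$. Choose $m$ so that $\psi=\log\|(Df^m)^{-1}\|$ satisfies $\int\psi\,d\mu\le m(-\lambda+\eta')$. By uniform continuity, choose $\rho$ so that moving $m$ consecutive orbit points by at most $2\rho$ increases $\log\|\Lambda_{0,m}\|$ by at most $m\eta'$.

If $j-i\le\eta a/\lambda$, then (15) holds because every factor has norm below one. Otherwise, split the product into $N=\lfloor(j-i)/m\rfloor\ge ca$ blocks and a remainder. Apply the large deviation bound to $f^m$, using that $\mu$ is $f$-invariant and comparable to Lebesgue measure. Outside an event of probability $Ce^{-cN}$,

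$$\log\|\Lambda_{i,j}(w)\|\le Nm(-\lambda+3\eta')\le-\lambda(j-i)+\eta a .$$

A union bound over the $O(a^2)$ pairs $(i,j)$ proves (15). Changing one factor at a time gives (16).

Finally, almost everywhere convergence gives $\|Df^j(\xi)^{-1}\|\ge e^{-\lambda j-\eta a/2}$ for all $j\le n$, with probability $1-o(1)$. By (16), passing from this orbit to the signal changes the product by at most $Ca^2e^{-\lambda j-(1-2\eta)a}$. This proves (17). ∎

## D. Tracking above the threshold (proof of Thm. 2(b))

Apply Lemma 2 with $K=\beta/\lambda$ and $\eta=\frac14\min\{1,(\beta-1)(1-\alpha)\}$. Then

$$\sigma e^{-\lambda L+\eta a}\le C\epsilon^{1+3\eta}.$$

Let $T=\lfloor\epsilon^{-c}\rfloor$, with $c$ chosen at the end, and let $N=T+L$. We write $\mathrm{TV}$ for the total variation distance between laws of paths on $[0,T]$.

**A reference path.** The filter draws an independent copy $u'$ of the process noise. Let $x'$ be obtained from the signal by replacing its noise on $[0,N]$ with $u'$. This path is generated by the model from $(x_0',u')$. By (14),

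$$\mathrm{TV}(X',X)\le C\,\mathbb E\sum_l\|u_l-u_l'\|\le CN\epsilon .$$

**An online approximation.** The filter lifts the measurements as in App. C. It computes $\tilde x_k$ by running $L$ backward steps from $y_{k+L}$ with noise $u'$.

Outside an event of probability $CN\epsilon^{c_0}$, all the standard Gaussians involved have norm at most $a$, and (15) holds for each starting time $k\le T$. On this event, $\|x_k'-x_k\|\le C\epsilon a$ by (11).

The point $x_k'$ is obtained by the same backward steps as $\tilde x_k$, starting from $x'_{k+L}$. By (11), backward paths from the segment between the two starting points stay within $C\sigma a\le\rho$ of the signal. The mean value inequality and (15) give

$$\|\tilde x_k-x_k'\|\le C\sigma a\,e^{-\lambda L+\eta a}\le Ca\,\epsilon^{1+3\eta}.$$

**Smoothing.** Put $\check x_k=\tilde x_k+\tau w_k$, with $\tau=\epsilon^{1+\eta}$ and fresh standard Gaussians $w_k$. Shifting a Gaussian of covariance $\tau^2I$ by $v$ changes its law by at most $\|v\|/\tau$ in total variation. Therefore

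$$\mathrm{TV}(\check X,X'+\tau W)\le CN(\epsilon^{c_0}+a\epsilon^{2\eta}),\qquad \mathrm{TV}(X'+\tau W,X+\tau W)\le CN\epsilon .$$

Given $W$, the path $X+\tau W$ is a Markov chain with uniform initial state. Its transitions are those of the model, with means shifted by at most $C\tau(\|w_{k-1}\|+\|w_k\|)$. Hence $\mathrm{TV}(X+\tau W,X)\le CN\epsilon^\eta$. Altogether,

$$\mathrm{TV}(\check X,X)\le N\epsilon^{c_1},$$

for some $0<c_1<c_0$ that does not depend on $c$.

**Making the law exact.** As long as $\hat X_0^{k-1}=\check X_0^{k-1}=h$, draw $\hat x_k$ given $\check x_k$ from a maximal coupling of $p_{\check x_k|h}$ and $p_{x_k|h}$. After the first disagreement, and after time $T$, draw from the model transition.

These draws use fresh randomness. Conditioning on $\hat X_0^{k-1}$ therefore does not change the law of $\check x_k$ given its own past. So $\hat x_k$ always has the correct conditional law, and we obtain a perceptual $L$-filter.

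By the triangle inequality, the total variation distance between the two $k$-th conditional laws, averaged over $\check X_0^{k-1}$, is at most $2\,\mathrm{TV}(\check X,X)$. A disagreement by time $T$ thus has probability at most $2(T+1)N\epsilon^{c_1}$.

Taking $c=c_1/4$ makes the total failure probability at most $\epsilon^c$. Outside the failure events, $\|\hat x_k-x_k\|\le C\epsilon a$ for all $k\le T$. ∎

## E. Loss of tracking below the threshold (proof of Thm. 2(a))

We show that the true state carries information about a late part of the coarse trajectory, even given the early part, whereas the measurements carry almost none. Entropy and mutual information are denoted by $H$ and $I$.

Apply Lemma 2 with $\eta=(1-\beta)(1-\alpha)/10$ and $K=1/\log(1/\kappa)$, so that $\kappa^n\le\epsilon$. Put

$$n_1=L+\lceil(\alpha+\eta)a/\lambda\rceil .$$

Then $\lambda n_1\le(1-9\eta)a+\lambda$, and hence $n_1<n$.

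Let $[x]_\delta$ be the cell containing $x$ in the partition of $\mathbb T^d$ into cubes of side $1/\lceil1/\delta\rceil$. Fix a constant $\delta\le\rho/(2\sqrt d)$, small enough for the lifting rule to apply to cell centers. Put $s_k=[x_k]_\delta$, and

$$S=(s_t,\dots,s_{t+n_1}),\qquad S'=(s_{t+n_1+1},\dots,s_{t+n}).$$

Given a sequence of cells, lift their centers and run backward from the last one with zero noise. By (11) and (15), with probability $1-o(1)$, this recovers $x_{t+L}$ from $S$ within $C\sigma$. By (11), it also recovers $x_t$ from $(S,S')$ within $C\epsilon a$. The grids at scales $\sigma$ and $\epsilon$ have $e^{O(a)}$ cells, so

$$H([x_{t+L}]_\sigma\mid S)=o(a),\qquad H([x_t]_\epsilon\mid S,S')=o(a). \tag{18}$$

**Lemma 3.** $I(x_t;S'\mid S)\ge3\eta a$.

*Proof.* By (18), the left side is at least $H([x_t]_\epsilon\mid S)-o(a)$.

Let $u$ and $z$ be the noise and the lifted endpoint of the window $[t,t+n_1]$. Tile $\mathbb R^d/B^{n_1}\mathbb Z^d$ by cubes of side $r=1/\lceil e^{4\eta a}\rceil$, and let $\Gamma$ be the cube containing $z$.

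By (11), the pair $(u,\Gamma)$ locates each state in this window within $\sqrt d\,r$. The states have bounded densities, so it determines each $s_k$ except with probability $O(r)$. Fano's inequality gives $H(S\mid u,\Gamma)=o(a)$. Consequently,

$$H([x_t]_\epsilon\mid S)\ge H([x_t]_\epsilon\mid u,\Gamma)-o(a).$$

Call $(u,\Gamma)$ *good* if, for some $z_0\in\Gamma$, the path $b(z_0,u)$ has properties (15) and (17) up to index $n_1$. This has probability $1-o(1)$. For a good pair, let $\Lambda=D_zb_0(z_0,u)$. Then $\|\Lambda\|\ge e^{-\lambda n_1-\eta a}$, while (16) gives

$$\sup_{z\in\Gamma}\|D_zb_0(z,u)-\Lambda\|\le Cn\,e^{-\lambda n_1-2\eta a}\le\tfrac12\|\Lambda\|.$$

Consider a line through $\Gamma$ in the direction of a top right singular vector of $\Lambda$. Along it, $b_0$ multiplies distances by at least $\|\Lambda\|/2$. The set $b_0(\Gamma,u)$ is small enough to meet at most one lift of any $\epsilon$-cell. The line therefore meets the preimage of that cell in length at most $C\epsilon/\|\Lambda\|$.

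By (13), the conditional density of $z$ on $\Gamma$ is at most $Cr^{-d}$. Fubini's theorem shows that each $\epsilon$-cell has conditional probability at most

$$\frac{C\epsilon}{r\|\Lambda\|}\le Ce^{-a+5\eta a+\lambda n_1}\le Ce^{-4\eta a}.$$

Thus $H([x_t]_\epsilon\mid u,\Gamma)\ge(4\eta-o(1))a$. ∎

**Lemma 4.** $I(Y_0^{t+L};S'\mid S)=o(a)$.

*Proof.* Put $k=t+L$, $Y=Y_0^k$ and $Z=[x_k]_\sigma$. Split $S$ into the cells $S^-$ before time $k$ and the remaining cells $S^+$. The chain rule and the Markov property give

$$\begin{aligned}
I(Y;S'\mid S)&\le H(Z\mid S)+I(Y,S^-;S^+,S'\mid Z)\\
&\le H(Z\mid S)+I(Y,S^-;x_k\mid Z)\\
&\le H(Z\mid S)+H(S^-\mid Y)+I(Y;x_k\mid Z).
\end{aligned}$$

The first term is $o(a)$ by (18). The second is $o(a)$ by Fano's inequality, since $\mathbb P(s_j\ne[y_j]_\delta)=O(\sigma)$.

By convexity, the third term is at most the supremum of $\mathrm{KL}(p_{Y|x_k=x}\,\|\,p_{Y|x_k=x'})$ over $x,x'$ in a common $\sigma$-cell. Given $x_k=x$, the whole past is $b_j(x+m,u)$, where $m\in\mathbb Z^d/B^k\mathbb Z^d$ and $u$ is the noise up to time $k$. By (13), the conditional law of $(m,u)$ is proportional to $\mathcal J(x+m,u)\,p(du)$.

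Replacing $x$ by $x'$ changes the logarithm of this conditional density by at most $C\sigma$, by (12). Given $(m,u)$, it shifts the mean of $y_j$ by at most $\kappa^{k-j}\sqrt d\,\sigma$. The chain rule and data processing for relative entropy bound the divergence by

$$C\sigma+\frac d2\sum_{j\ge0}\kappa^{2j}=O(1).\qquad∎$$

**Completion of the proof.** Let $\hat s_k,\hat S,\hat S'$ be the corresponding cells of the output of a perceptual $L$-filter. By (5) and Lemma 3,

$$I(\hat x_t;\hat S'\mid\hat S)\ge3\eta a .$$

By (4) and Lemma 4, $I(\hat x_t;S'\mid S)=o(a)$. Writing each conditional information as a difference of two mutual informations gives

$$I(\hat x_t;\hat S'\mid\hat S)\le I(\hat x_t;S'\mid S)+H(\hat S,\hat S'\mid S,S')+H(S\mid\hat S).$$

Let $\bar p$ be the average of $\mathbb P(s_k\ne\hat s_k)$ over $t\le k\le t+n$. With $h$ the binary entropy, Fano's inequality and concavity yield

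$$3\eta a\le o(a)+2(n+1)\big[h(\bar p)+\bar p\,d\log\lceil1/\delta\rceil\big].$$

Since $n=O(a)$, it follows that $\bar p\ge c_2$ for a constant $c_2>0$.

If $s_k\ne\hat s_k$, then for any $\zeta>0$, either $x_k$ is within $\zeta$ of a cell boundary or $\|x_k-\hat x_k\|\ge\zeta$. Therefore

$$\mathbb P(s_k\ne\hat s_k)\le C\zeta+\mathrm{MSE}_k/\zeta^2 .$$

Choose $\zeta=c_2/(2C)$ and average over the window. The average MSE is at least $c_2\zeta^2/2$, a constant independent of $t$, $\epsilon$ and the filter. ∎
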